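\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\T}{\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Compressed Gibbs Samplers Learn the Random Effects Covariance\\
in Polynomial Time Without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian linear mixed-effects models with many random effects are fitted by Gibbs samplers, and little is known about the output of these samplers after a feasible number of iterations. We give a guarantee for the collapsed Gibbs sampler of the compressed mixed-effects (CME) model. Consider $n$ subjects and $q$ random effects, with bounded cluster sizes and a bounded ratio of total to error variance. Started from the prior and run for an explicit polynomial number of iterations, the sampler estimates the distribution of a subject's responses with squared Hellinger risk of order $\min\{(q/n)^{1/2},q^2/n\}$, up to a logarithm and the cost of the fixed effects. The design is otherwise arbitrary, and the covariance need not be sparse or of low rank. We show that this rate is minimax and that, in high dimensions, about $(n/q)^{1/2}$ compressed random effects are necessary and sufficient to reach it. The guarantee does not come from rapid mixing: under the same assumptions, the sampler can need exponential time to approach the posterior.
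\end{abstract}

Keywords: computational complexity; Gibbs sampling; metastability; minimax rate; mixed model; random projection

\section{Introduction}

\subsection{Setup}

A linear mixed-effects model describes $n$ independent subjects by
\begin{equation}\label{eq:lmm}
y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim\Ncal(0,\tau^2\Sigma),\qquad \epsilon_i\sim\Ncal(0,\tau^2I_{m_i}),
\end{equation}
where $X_i\in\RR^{m_i\times p}$, $Z_i\in\RR^{m_i\times q}$, and $b_i$ is independent of $\epsilon_i$. We write $m=\max_im_i$ and $N=\sum_im_i$, and we drop the subscript $i$ for stacked quantities. The matrix $\Sigma$ determines how uncertain a forecast is and what a subject's earlier responses say about the later ones. It is also the hard part of the computation. It has $q(q+1)/2$ free entries, the log likelihood is not concave in them, and no subject identifies its own random effect when $q>m$.

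\citet{SKS25} proposed the CME model, which compresses a Cholesky factor of $\Sigma$ by random projections, and a collapsed Gibbs sampler for it. Their construction raises two questions. How far can $\Sigma$ be compressed without statistical loss? Is the output of the sampler accurate when it is stopped after a feasible number of iterations? This paper answers both for the task of predicting a subject's responses.

\subsection{Prior Literature on Mixed Models}

Frequentist methods for high-dimensional mixed models usually give $\Sigma$ few parameters \citep{SBG11} or replace it by a proxy \citep{FL12,LCL22}. \citet{LCL22} estimate a fixed number of variance components at the optimal rate. \citet{CWY26} allow $q>m$ in a moment-based selection method.

Bayesian methods often sample a factor of $\Sigma$ as a regression coefficient, following \citet{CD03}. The CME sampler is of this type. \citet{SKS25} prove that its exact posterior estimates $X\beta$ consistently when $p=o(N)$. Their result says nothing about the covariance or about a finite run. It also assumes Gaussian designs, scaled so that the variance due to the random effects tends to zero when $\|\Sigma\|$ is bounded.

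Many Gibbs samplers for mixed models are geometrically ergodic \citep{RH12,DH26}, but this property does not give a polynomial running time. Quantitative bounds are available for crossed random effects with known variances \citep{PRZ20}, and for hierarchical models whose hyperparameters have fixed dimension and an asymptotically normal posterior \citep{AZ24}. We know of no polynomial-time guarantee for a sampler in \eqref{eq:lmm} with a general design and an unstructured $\Sigma$ of growing dimension.

\subsection{Prior Literature on Sampling and Compression}

Polynomial-time results for posteriors that are not log-concave typically require a start near the truth \citep{BC09,NW24}, and cold starts can fail \citep{BMNW23}. A different idea is that entropy decay forces any chain to be locally stationary at most times. \citet{BCESZ22} developed it for Langevin algorithms, and \citet{LMRRW24} used it to show that slowly mixing Glauber dynamics can solve recovery problems. We take this idea from them.

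Low-rank factorization of semidefinite programs goes back to \citet{BM03}. \citet{MMMO17} used random perturbations to show that rank-$k$ local optima of certain linear semidefinite programs have relative error $O(1/k)$. Our second-order step is a stochastic counterpart of theirs. \citet{ACKQWZ16} found the size of optimal sketches of positive semidefinite quadratic forms, using random projections and a hard instance that resembles ours. We control overfitting by the information inequality method of \citet{Z06}.

\subsection{Our Contributions}

Theorem \ref{thm:main} bounds the risk of the draws that the CME sampler produces in finitely many iterations. It needs no warm start, no identifiability, and no eigenvalue or distributional condition on the design. Without fixed effects, the number of iterations needed in the high-dimensional regime is nearly linear in $N$. The predictive distribution is consistent for $q$ nearly as large as $n$, although $\Sigma$ then has far more entries than there are observations. When the singular values of $Z$ decay, $q$ can exceed $N$.

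Theorem \ref{thm:lower} shows that the rate is minimax up to a logarithm, and that the two projections in the CME model behave differently. The right projection can be used on every design. The left projection can destroy consistency.

Theorem \ref{thm:slow} shows that the sampler can mix exponentially slowly in a correctly specified model. Hence Theorem \ref{thm:main} cannot be obtained by combining posterior contraction with a mixing time bound.

\section{The Compressed Model and Its Sampler}

\subsection{Model}

We scale the responses so that $\tau=1$. Let $S\in\RR^{k_1\times q}$, and let $\Omega\in\RR^{k_2\times k_2}$ be positive definite. The CME model is
\begin{equation}\label{eq:cme}
y_i=X_i\beta+Z_iS^\T\Gamma d_i+\epsilon_i,\qquad d_i\sim\Ncal(0,\Omega),\qquad \epsilon_i\sim\Ncal(0,I_{m_i}),
\end{equation}
with $\Gamma\in\RR^{k_1\times k_2}$. Marginally, $y_i\sim\Ncal(X_i\beta,C_i)$, where
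\[
C_i=I+Z_iS^\T\Gamma\Omega\Gamma^\T SZ_i^\T,\qquad C=\mathrm{diag}(C_1,\dots,C_n).
\]
\citet{SKS25} give $S$ independent $\Ncal(0,1/k_1)$ entries and take $\Omega=RR^\T$, where $R\in\RR^{k_2\times q}$ has independent $\Ncal(0,1/k_2)$ entries. We allow any $S$ and $\Omega$. The choice $S=I_q$ omits the left projection, and $\Omega=I$ permits $k_2>q$.

The prior on $\gamma=\mathrm{vec}(\Gamma)$ is $\Ncal(0,\sigma_\gamma^2I)$. Independently, $\beta\mid\phi\sim\Ncal(0,D)$, where $D=D(\phi)$ and the hyperparameter $\phi$ has a proper prior. For the horseshoe, $\phi$ collects the local and global scales and their auxiliary variables. We denote the posterior of $(\beta,\Gamma,\phi)$ by $\pi$.

\subsection{Sampling and Prediction}

Algorithm \ref{alg} is the sampler of \citet{SKS25} with known error variance. Each iteration takes polynomial time. Draw $t$ predicts the responses of a new subject with covariates $(X_i,Z_i)$ by $P_i^{(t)}=\Ncal(X_i\beta^{(t)},C_i^{(t)})$. The reported predictive distribution is the average of $P_i^{(t)}$ over the retained iterations.

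\begin{algorithm}[h]
\caption{Collapsed Gibbs sampler}\label{alg}
Iteration $t$ performs the following steps, each using the latest values of the other variables.
\begin{enumerate}
\item Draw $d_1,\dots,d_n$ from their Gaussian conditional law given $(y,\beta,\Gamma)$ under \eqref{eq:cme}.
\item Let $\check Z$ have row blocks $d_i^\T\otimes Z_iS^\T$, and put $\Pcal_\gamma=\check Z^\T\check Z+\sigma_\gamma^{-2}I$. Draw $\gamma^{(t)}\sim\Ncal(\hat\gamma,\Pcal_\gamma^{-1})$, where $\hat\gamma=\Pcal_\gamma^{-1}\check Z^\T(y-X\beta)$.
\item Draw $\phi^{(t)}$ from a Markov kernel that preserves the conditional law of $\phi$ given $\beta$.
\item Put $\Pcal=X^\T C^{-1}X+D^{-1}$. Draw $\beta^{(t)}\sim\Ncal(\hat\beta,\Pcal^{-1})$, where $\hat\beta=\Pcal^{-1}X^\T C^{-1}y$.
\end{enumerate}
\end{algorithm}

\section{Theoretical Properties}

The designs, $S$, and $\Omega$ are fixed unless stated otherwise. The data follow \eqref{eq:lmm} with parameters $\beta_0$ and $\Sigma_0$, so $y_i\sim P_{0i}=\Ncal(X_i\beta_0,V_{0i})$ with $V_{0i}=I+Z_i\Sigma_0Z_i^\T$. Let $h^2(P,P')=1-\int(dP\,dP')^{1/2}$ be the squared Hellinger distance. After any burn-in $t_0\ge1$, the risk of the next $T$ draws is
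\begin{equation}\label{eq:risk}
\Rcal_T=\frac1T\sum_{t=t_0+1}^{t_0+T}\EE\,L(\beta^{(t)},\Gamma^{(t)}),\qquad
L(\beta,\Gamma)=\frac1n\sum_{i=1}^nh^2\{P_{0i},\Ncal(X_i\beta,C_i)\}.
\end{equation}
The expectation is over the data and the sampler. By convexity, $\Rcal_T$ also bounds the risk of the reported predictive distribution. Total variation is at most $2^{1/2}h$, so the subject-specific coverage of any prediction set has mean absolute error at most $(2\Rcal_T)^{1/2}$. This includes intervals that forecast one visit from earlier visits.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\lesssim$ for inequality up to a universal constant. The first assumption follows the theory of \citet{SKS25}, which fixes the error variance and truncates the local scales. We bound the global scale as well.
\begin{enumerate}[label=(A\arabic*)]
\item The error variance is $1$, and $\underline vI\preceq D(\phi)\preceq\overline vI$ for constants $0<\underline v\le\overline v$.
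\end{enumerate}
When $S=I$, it is enough to know that the error variance is at least $1$. Appending the first $m_i$ rows of $I_m$ to $Z_i$ as new columns moves the excess into $\Sigma_0$. The second assumption bounds the ratio of total variance to error variance.
\begin{enumerate}[label=(A\arabic*),resume]
\item For some $\kappa\ge1$, $V_{0i}\preceq\kappa I$ for all $i$.
\end{enumerate}
The third concerns the law $\mu_0$ of the initial state, which may depend on the data.
\begin{enumerate}[label=(A\arabic*),resume]
\item $\EE\KL(\mu_0\,\|\,\pi)\le K_0<\infty$.
\end{enumerate}
Our iteration counts are linear in $K_0$. A start from $\pi$ conditioned on a set of probability $e^{-n}$, such as a spurious mode, has $K_0=n$.

To measure the cost of the left projection, take a positive semidefinite $\Psi\in\RR^{k_1\times k_1}$ and put $V_{\Psi i}=I+Z_iS^\T\Psi SZ_i^\T$ and $P_{\Psi i}=\Ncal(X_i\beta_0,V_{\Psi i})$. Call $\Psi$ admissible if $V_{\Psi i}\preceq\kappa I$ for all $i$ and $\|\Psi\|\le\sigma_\gamma^2\lambda_{\min}(\Omega)$. Its rank is unrestricted. Define
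\[
\Ecal=\inf_{\Psi\text{ admissible}}\ \frac1n\sum_{i=1}^n\KL(P_{0i}\,\|\,P_{\Psi i}).
\]
Then $\Ecal=0$ if $S=I$ and $\sigma_\gamma^2\lambda_{\min}(\Omega)\ge\|\Sigma_0\|$. Finally, let $H$ and $B$ be any numbers with
\begin{align*}
H&\ge(1+\overline v\|X\|^2)(\kappa N+p+\|X\beta_0\|^2),\\
B&\ge\max\{3,\ H,\ k_2,\ \|X\|,\ \overline v,\ 1/\underline v,\ \sigma_\gamma^2\|\Omega\|,\ \max\nolimits_i\|Z_iS^\T\|\}.
\end{align*}

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A3) hold.
\begin{enumerate}[label=(\alph*)]
\item If $T\ge K_0H(\log B)/N$, then
\begin{equation}\label{eq:main}
\Rcal_T\lesssim\frac{\kappa(p+k_1k_2)\log B}{n}+\frac{\|\beta_0\|^2}{\underline v\,n}+\kappa\Ecal+\frac{\kappa^2m^2}{k_2}.
\end{equation}
\item If $k_2\ge k_1+2$ and $T\ge K_0H\log B$, then \eqref{eq:main} holds without its last term.
\item If $\mu_0$ is the prior, then (A3) holds with $K_0\lesssim N(\kappa+\log B)+\|X\beta_0\|^2+\overline v\|X\|_F^2$.
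\end{enumerate}
\end{theorem}

All proofs are in the supplementary material. For bounded $\kappa$ and a start from the prior, part (a) needs $O(N\log^2B)$ iterations when there are no fixed effects. It needs $O(N^2p\log^2B)$ iterations when $\|X\|^2$, $\|X\beta_0\|^2$, and $p$ are $O(N)$ and $\overline v$ is bounded. The exact posterior is the case $K_0=0$.

The proof has three steps. First, relative entropy cannot drop by much in most iterations, so the law of the chain nearly obeys the integration by parts identities of the posterior. Second, we apply these identities along a random projection of $\Psi^{1/2}$. This shows that the draws nearly satisfy the first-order optimality condition over all admissible $\Psi$, with no rank constraint and an error of order $1/k_2$. Third, $V_{\Psi i}$ is affine in $\Psi$, and this makes that condition sufficient for statistical accuracy.

The next corollary chooses the compression dimensions.

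\begin{corollary}\label{cor:rates}
Assume (A1) and (A2), with $m$ and $\kappa$ bounded and $B$ polynomial in $n$. Start from the prior, and put $\rho_n=(p\log n+\|\beta_0\|^2/\underline v)/n$. The following hold once $T$ exceeds a polynomial in $n$.
\begin{enumerate}[label=(\alph*)]
\item Let $S=I_q$, $\sigma_\gamma^2\lambda_{\min}(\Omega)\ge\|\Sigma_0\|$, and $k_2=\min[\lceil\{n/(q\log n)\}^{1/2}\rceil,\,q+2]$. Then
\[
\Rcal_T=O\left[\rho_n+\min\left\{\Big(\frac{q\log n}{n}\Big)^{1/2},\ \frac{q^2\log n}{n}\right\}\right].
\]
\item In the setting of (a), let the pairs $(X_i,Z_i)$ be independent draws from any distribution for which the assumptions hold almost surely with nonrandom $m,\kappa,H,B$. The same bound holds when the loss is evaluated at an independent pair $(X_*,Z_*)$ from that distribution.
\item Let $q$ be arbitrary, let $\|\Sigma_0\|$ and $\max_i\|Z_i\|$ be bounded, and let $\sigma_\gamma^2\lambda_{\min}(\Omega)\ge4\|\Sigma_0\|$. Give $S$ independent $\Ncal(0,1/k_1)$ entries, with $k_1\ge32\max\{\ell,m,\log(4n^2)\}$ for an integer $\ell\le q$, and take $k_2=\lceil\{n/(k_1\log n)\}^{1/2}\rceil$. With probability at least $1-1/n$ over $S$,
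\[
\Rcal_T=O\Big\{\rho_n+\Big(\frac{k_1\log n}{n}\Big)^{1/2}+\frac1n\sum_{j>\ell}s_j^2(Z)\Big\},
\]
where $s_1(Z)\ge s_2(Z)\ge\cdots$ are the singular values of $Z$.
\end{enumerate}
\end{corollary}

The rate in part (a) changes form near $q=n^{1/3}$, and beyond that point $k_2$ is smaller than $q$. The next theorem shows that the rate and the choice of $k_2$ are sharp up to logarithms. It also shows that the left projection needs some condition on the design.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following hold, with no fixed effects and $\kappa=5$ in (A2).
\begin{enumerate}[label=(\alph*)]
\item For all $n\ge1$ and $q\ge2$, there is a design with $m=1$ and $\|Z_i\|\le2$ on which all estimators $\hat P_1,\dots,\hat P_n$ satisfy
\[
\sup_{\Sigma_0}\frac1n\sum_{i=1}^n\EE\,h^2(P_{0i},\hat P_i)\ge c\min\{1,\ (q/n)^{1/2},\ q^2/n\}.
\]
The supremum is over those $\Sigma_0$ that satisfy (A2) and $\|\Sigma_0\|\le q$.
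\item If $q\ge4k_2$ and $n\ge8k_2^2$, there are a design with $m=2$ and a $\Sigma_0$ such that $L(\Gamma)\ge c/k_2$ for all $S$ and $\Gamma$.
\item If $n\ge q\ge4k_1$ and $S$ has independent $\Ncal(0,1/k_1)$ entries, there are a design with $m=2$ and a $\Sigma_0$ such that, with probability at least $1-e^{-cq}/c$ over $S$, $L(\Gamma)\ge c$ for all $k_2$ and $\Gamma$.
\end{enumerate}
\end{theorem}

Our last result shows that the chain need not be close to the posterior when Theorem \ref{thm:main} takes effect.

\begin{theorem}\label{thm:slow}
Fix $k_2\ge1$, and let $q=k_1=k_2+1$, $m=1$, $S=I$, $\Omega=I$, and $\sigma_\gamma^2=2$, with no fixed effects. There are a matrix $\Sigma_0$ of rank $k_2$, a sequence of designs with $n\to\infty$, $\kappa=5$ and $\Ecal=0$, a compact set $\Kcal$ with nonempty interior, and a constant $c>0$ with the following properties. Every $\Gamma\in\Kcal$ has $L(\Gamma)\ge c$. With probability at least $1-e^{-cn}$ over $y$, we have $\pi(\Kcal)\le e^{-cn}$, and an iteration started anywhere in $\Kcal$ leaves $\Kcal$ with probability at most $e^{-cn}$.
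\end{theorem}

A uniform start on a ball in $\Kcal$ has $K_0=O(n)$. The last term of \eqref{eq:main} therefore cannot be deleted in general, even when the compressed model contains the truth. Enlarging $k_2$ has a computational role as well as a statistical one: it limits the damage that a trap can do.

\section{Discussion}

The design in Theorem \ref{thm:main} is arbitrary, so the result applies beyond longitudinal data. If $Z_i$ selects coordinates, then \eqref{eq:cme} is probabilistic principal component analysis \citep{TB99} with any fixed pattern of missing entries. If $Z_i$ contains basis functions, it is the reduced-rank model for sparse functional data \citep{JHS00}.

Three limitations remain. The bound is useful only for $p=o(n/\log n)$ and truncated shrinkage scales, so it does not exploit sparsity of $\beta_0$. We do not know the optimal dependence on $\kappa$ and $m$, or whether the logarithm is needed. Finally, the guarantee concerns predictive distributions, and it does not imply that credible intervals for individual parameters have correct coverage before the chain has mixed.

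\newpage
\begin{center}\Large\bf Supplementary Material\end{center}
\appendix

\section{Risk of the Collapsed Gibbs Sampler}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\tilde Z_i=Z_iS^\T$, $G=\Gamma\Omega^{1/2}$, $f_i=\Omega^{-1/2}d_i$, $M_i=\tilde Z_iG$, and $Q=(\sigma_\gamma^2\Omega)^{-1}$. In the model, $f_i\sim\Ncal(0,I)$ and $C_i=I+M_iM_i^\T$. The prior density of $G$ is proportional to $\exp\{-\tr(GQG^\T)/2\}$. Fix an admissible $\Psi$ and put $W_i=\tilde Z_i\Psi\tilde Z_i^\T$, so that $W_i\preceq(\kappa-1)I$ and $\|\Psi\|\|Q\|\le1$. Let $P_0$ and $P_\Psi$ be the products of the $P_{0i}$ and of the $P_{\Psi i}$. Define
\begin{gather*}
r_i=y_i-X_i\beta,\qquad u_i=C_i^{-1/2}r_i,\qquad Y=N+\|r\|^2,\qquad J=\|\beta_0\|^2/\underline v,\\
U=\frac12\sum_i(\log\det C_i+\|u_i\|^2),\qquad \Theta_i=C_i^{-1/2}(I-u_iu_i^\T)C_i^{-1/2}.
\end{gather*}
The likelihood is proportional to $e^{-U}$, and $\|u\|\le\|r\|$ because $C\succeq I$.

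\emph{Entropy budget.} Let $\mu_t$ be the law, given $y$, of the state after iteration $t$. Fix $t\ge2$. From now on, $(\beta,G,\phi,f)$ denotes the state just before step 4, namely $(\beta^{(t-1)},G^{(t)},\phi^{(t)},f^{(t)})$. We measure its distance from equilibrium by two divergences.
\begin{itemize}
\item $\chi$ is the Kullback--Leibler divergence of the law of $f$ given $(y,\beta,G)$ from the law that step 1 would use at $(\beta,G)$.
\item $\chi'$ is the divergence of the law of $\beta$ given $(y,G,\phi)$ from the law used in step 4.
\end{itemize}
Let $\bar\pi$ be the joint posterior of $(\beta,G,\phi,f)$. After step 1, the divergence of the state from $\bar\pi$ is $\KL(\mu_{t-1}\|\pi)$. Steps 2 and 3 preserve $\bar\pi$, so they do not increase it. Expand the resulting divergence by the chain rule, in the order $(G,\phi)$, $\beta$, $f$. The first term is $\KL(\mu_t\|\pi)$, because step 4 is an exact conditional draw. The second is $\EE(\chi'\mid y)$. The third is at least $\EE(\chi\mid y)$ by convexity, because the full conditional of $f$ does not involve $\phi$. Therefore
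\begin{equation}\label{eq:budget}
\EE\chi+\EE\chi'\le\Delta_t:=\EE\{\KL(\mu_{t-1}\|\pi)-\KL(\mu_t\|\pi)\},\qquad
\bar\Delta:=\frac1T\sum_{t=t_0+1}^{t_0+T}\Delta_t\le\frac{K_0}{T}.
\end{equation}

\emph{From scores to risk.} Define the score statistics
\begin{equation}\label{eq:scores}
\Xi_1=\sum_i\tr\{\Theta_i(C_i-V_{\Psi i})\},\qquad \Xi_2=2(\beta_0-\beta)^\T X^\T C^{-1}r,
\end{equation}
and put $L_\Psi=\sum_ih^2\{P_{\Psi i},\Ncal(X_i\beta,C_i)\}$. Let $\nu$ be the data-free law in Lemma \ref{lem:info}. By Lemma \ref{lem:mgf}, $\exp\{(L_\Psi/2-\Xi_1-\Xi_2)/(4\kappa)\}$ has mean at most one under $P_\Psi\otimes\nu$. By Lemma \ref{lem:info}, the actual law of $(y,\beta,\gamma)$ has divergence at most $\KL(P_0\|P_\Psi)+O\{(p+k_1k_2)\log B\}$ from $P_\Psi\otimes\nu$. Lemma \ref{lem:facts}(i) gives
\begin{equation}\label{eq:dv}
\EE L_\Psi\le2\EE\Xi_1+2\EE\Xi_2+8\kappa\KL(P_0\|P_\Psi)+O\{\kappa(p+k_1k_2)\log B\},
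\end{equation}
with a universal implied constant. The triangle inequality for $h$ and the bound $h^2\le\KL$ give
\begin{equation}\label{eq:triangle}
nL(\beta^{(t)},\Gamma^{(t)})\le3\KL(P_0\|P_\Psi)+3L_\Psi+3\sum_ih^2\{\Ncal(X_i\beta,C_i),P_i^{(t)}\}.
\end{equation}

\emph{Part (a).} Since $\Rcal_T\le1$, we may assume $k_2\ge m\kappa$. Insert Lemmas \ref{lem:xi1} and \ref{lem:xi2} in \eqref{eq:dv} and \eqref{eq:triangle}. The resulting bound is concave in $\Delta_t$, so averaging over $t$ gives
\begin{align}
n\Rcal_T\lesssim{}&\kappa\KL(P_0\|P_\Psi)+\kappa(p+k_1k_2)\log B+J+\bar\Delta+(H\bar\Delta)^{1/2}\nonumber\\
&+k_2^{-1}(\kappa^2mN+\kappa\bar\Delta H\log B).\label{eq:assembled}
\end{align}
By \eqref{eq:budget}, $\bar\Delta H\log B\le N$. Hence $\bar\Delta\le1$ and $(H\bar\Delta)^{1/2}\le N^{1/2}\le k_2+N/k_2$. Use $N\le mn$ and take the infimum over $\Psi$ to obtain \eqref{eq:main}.

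\emph{Part (b).} We may assume $k_1\le N$, since the bound is otherwise trivial. The second bound in Lemma \ref{lem:xi1} replaces the last line of \eqref{eq:assembled} by $\kappa\bar\Delta H\log B$. Now $\bar\Delta H\log B\le1$, and the claim follows.

\emph{Part (c).} Since $U\ge0$, the prior mean of $e^{-U}$ is at most one. Thus any $\mu_0$ satisfies
\[
\KL(\mu_0\|\pi)\le\KL(\mu_0\|\text{prior})+\EE_{\mu_0}U.
\]
Under the prior, $\EE C_i=I+\sigma_\gamma^2\tr(\Omega)\tilde Z_i\tilde Z_i^\T$, so Jensen's inequality gives $\EE\log\det C_i\le m_i\log(1+B^4)$. Also, $\EE\|u\|^2\le\EE\|r\|^2\le\kappa N+\|X\beta_0\|^2+\overline v\|X\|_F^2$. \qed

\subsection{Upper Bound for $\Xi_1$}

\begin{lemma}\label{lem:xi1}
For $t\ge2$,
\[
\EE\Xi_1\lesssim k_1k_2+\kappa+(H\Delta_t)^{1/2}+k_2^{-1}\kappa\big(m\EE\|u\|^2+\Delta_tH\log B\big).
\]
If $k_2\ge k_1+2$ and $k_1\le N$, then $\EE\Xi_1\lesssim k_1k_2+\kappa+(H\Delta_t)^{1/2}+\kappa\Delta_tH\log B$.
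\end{lemma}

\begin{proof}
In Steps 1--5, expectations are conditional on $(y,\beta)$, so $r$ and $Y$ are constants. Write $\bar\chi=\EE(\chi\mid y,\beta)$. Gradients and divergences are with respect to $G$, under the trace inner product. With $\Theta=\sum_i\tilde Z_i^\T\Theta_i\tilde Z_i$,
\begin{equation}\label{eq:split}
\nabla U=\Theta G,\qquad \Xi_1=\langle G,\nabla U\rangle-\tr(\Psi\Theta).
\end{equation}
We use repeatedly that
\begin{equation}\label{eq:norms}
\|C_i^{-1/2}M_i\|\le1,\qquad \|C_i^{-1/2}\tilde Z_i\Psi^{1/2}\|^2\le\|W_i\|\le\kappa.
\end{equation}

\emph{Step 1: integration by parts.} Put $\varepsilon_i=r_i-M_if_i$ and $\omega=(\varepsilon_i,f_i)_{i\le n}$. The derivative of $\|\varepsilon\|^2/2$ in a direction $v\in\RR^{k_1\times k_2}$ is
\[
F_v(\omega)=-\sum_i\varepsilon_i^\T\tilde Z_ivf_i.
\]
Given $f$, the matrix $G$ was drawn from the Gaussian density proportional to $\exp[-\{\|\varepsilon\|^2+\tr(GQG^\T)\}/2]$. Hence $\EE\dv v=\EE\{F_v(\omega)+\langle v,GQ\rangle\}$ for every smooth field $v=v(G)$ whose first derivatives grow polynomially. All moments are finite, because the Gaussian draws of $f$ and $G$ have bounded covariances and means bounded by constant multiples of $\|r\|$.

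Given $G$, build $\omega'=(\varepsilon_i',f_i')_{i\le n}$ in the same way from an exact conditional draw $f'$. It is a standard Gaussian vector conditioned on $\varepsilon_i'+M_if_i'=r_i$ for all $i$. Its covariance is at most $I$. Its $i$th block has mean $(C_i^{-1}r_i,M_i^\T C_i^{-1}r_i)$, whose squared norm is $\|u_i\|^2$. Moreover, $\EE(\varepsilon_i'f_i'^\T\mid G)=-\Theta_iM_i$, so $\EE\{F_v(\omega')\mid G\}=\langle v,\nabla U\rangle$. Therefore
\begin{equation}\label{eq:stein}
\EE\{\dv v-\langle v,\nabla U\rangle\}=\EE\{F_v(\omega)-F_v(\omega')+\langle v,GQ\rangle\}.
\end{equation}
Given $G$, the vectors $\omega$ and $\omega'$ lie in the same affine subspace, and the divergence between their laws is $\chi$. By Lemma \ref{lem:facts}(ii), we may couple them so that $\EE(\|\omega-\omega'\|^2\mid G)\le2\chi$.

\emph{Step 2: the radial field.} For $v=G$, we have $\dv v=k_1k_2$ and $F_v(\omega)=\|\varepsilon\|^2-r^\T\varepsilon$. By convexity, $F_v(\omega)-F_v(\omega')\ge(2\varepsilon'-r)^\T(\varepsilon-\varepsilon')$. Also,
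\[
\EE(\|2\varepsilon'-r\|^2\mid G)\le\|(2C^{-1}-I)r\|^2+4N\le4Y.
\]
The Cauchy--Schwarz inequality and \eqref{eq:stein} give
\begin{equation}\label{eq:radial}
\EE\langle G,\nabla U\rangle\le k_1k_2+(8Y\bar\chi)^{1/2}-\EE\tr(GQG^\T).
\end{equation}

\emph{Step 3: fields in the range of $\Psi$.} Let $v=\Psi w$, and let $g=g(G)$ satisfy $\|\Psi^{1/2}w\|_F\le g\le2\kappa^{1/2}Y$. Then $\|\tilde Z_iv\|_F\le\kappa^{1/2}g$ for every $i$. Since $F_v$ is a quadratic form,
\[
F_v(\omega)-F_v(\omega')=\nabla_\omega F_v(\omega')^\T(\omega-\omega')+F_v(\omega-\omega').
\]
The moments of $\omega'$ in Step 1 give
\[
\EE\{\|\nabla_\omega F_v(\omega')\|^2\mid G\}\le\kappa g^2\sum_i(2+\|u_i\|^2)\le2\kappa g^2Y,
\]
and $|F_v(\omega-\omega')|\le\kappa^{1/2}g\|\omega-\omega'\|^2/2$. Hence
\[
\big|\EE\{F_v(\omega)-F_v(\omega')\mid G\}\big|\le2g(\kappa Y\chi)^{1/2}+\kappa^{1/2}g\chi\le g^2/2+4\kappa Y\chi.
\]
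Because $\|\Psi\|\|Q\|\le1$, we also have $|\langle v,GQ\rangle|\le g\|\Psi^{1/2}GQ\|_F\le g^2/4+\tr(GQG^\T)$. Thus \eqref{eq:stein} yields
\begin{equation}\label{eq:field}
\big|\EE\{\dv v-\langle v,\nabla U\rangle\}\big|\le\tfrac34\EE g^2+4\kappa Y\bar\chi+\EE\tr(GQG^\T).
\end{equation}

\emph{Step 4: general $k_2$.} Take $w=\nabla U$ and $g=\|\Psi^{1/2}\nabla U\|_F$. By \eqref{eq:norms}, $g\le\kappa^{1/2}\sum_i\|I-u_iu_i^\T\|_F\le\kappa^{1/2}Y$. Since $\langle v,\nabla U\rangle=g^2$, inequality \eqref{eq:field} gives
\begin{equation}\label{eq:divlower}
\EE\dv v\ge-4\kappa Y\bar\chi-\EE\tr(GQG^\T).
\end{equation}

To bound $\dv v$ from above, let $\tilde R\in\RR^{k_1\times k_2}$ have independent standard Gaussian entries. Then $\dv v$ is the mean over $\tilde R$ of the second derivative of $U$ in the direction $\Psi^{1/2}\tilde R$. Denote derivatives in that direction by dots. We have $\dot M_i=\tilde Z_i\Psi^{1/2}\tilde R$, $\dot C_i=\dot M_iM_i^\T+M_i\dot M_i^\T$, and $\ddot C_i=2\dot M_i\dot M_i^\T$. With $E_i=C_i^{-1/2}\dot C_iC_i^{-1/2}$,
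\[
\ddot U=\sum_i\Big\{\tfrac12\tr(\Theta_i\ddot C_i)-\tfrac12\|E_i\|_F^2+\|E_iu_i\|^2\Big\}.
\]
The mean of $\ddot C_i$ is $2k_2W_i$. Write $\bar M_i=C_i^{-1/2}M_i$ and $\bar W_i=C_i^{-1/2}W_iC_i^{-1/2}$. The vector $E_iu_i$ is a sum of two terms, with mean squared norms $\tr(\bar W_i)\|\bar M_i^\T u_i\|^2$ and $\|\bar M_i\|_F^2\,u_i^\T\bar W_iu_i$. By \eqref{eq:norms}, each is at most $m\kappa\|u_i\|^2$. It follows that
\[
\dv v\le k_2\tr(\Psi\Theta)+4m\kappa\|u\|^2.
\]
Only the first term grows with $k_2$. Combining this bound with \eqref{eq:divlower} gives
\begin{equation}\label{eq:second}
-\EE\tr(\Psi\Theta)\le4m\kappa k_2^{-1}\EE\|u\|^2+4\kappa Y\bar\chi/k_2+\EE\tr(GQG^\T).
\end{equation}

\emph{Step 5: the case $k_2\ge k_1+2$ and $k_1\le N$.} Suppose first that $\Psi$ is invertible. Put $\eta=1/(4\kappa Y)$, $K=(GG^\T+\eta\Psi)^{-1}$, $w=KG$, and $g^2=\tr(\Psi K)$. Then $\|\Psi^{1/2}w\|_F^2\le g^2\le k_1/\eta\le4\kappa Y^2$, so Step 3 applies. Differentiating $v=\Psi KG$ gives
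\[
\dv v=\{k_2-\tr(G^\T KG)\}\tr(\Psi K)-\tr(\Psi KGG^\T K)\ge(k_2-k_1-1)g^2\ge g^2.
\]
By \eqref{eq:norms}, $\|\Psi^{1/2}\Theta\Psi^{1/2}\|\le\kappa Y$. Since $GG^\T K=I-\eta\Psi K$,
\[
\langle v,\nabla U\rangle=\tr(\Psi\Theta)-\eta\tr(\Psi\Theta\Psi K)\le\tr(\Psi\Theta)+g^2/4.
\]
Substituting both bounds in \eqref{eq:field} gives
\begin{equation}\label{eq:wide}
-\EE\tr(\Psi\Theta)\le4\kappa Y\bar\chi+\EE\tr(GQG^\T).
\end{equation}
The argument used only $W_i\preceq\kappa I$ and $\|\Psi\|\|Q\|\le1$. For singular $\Psi$, these hold for $(1-s)\Psi+s\|Q\|^{-1}I$ when $s>0$ is small. Letting $s\to0$ proves \eqref{eq:wide} in general.

\emph{Step 6: conclusion.} By \eqref{eq:norms}, we always have $-\tr(\Psi\Theta)\le\kappa\|u\|^2\le\kappa Y$. We may therefore replace $\bar\chi/k_2$ in \eqref{eq:second}, and $\bar\chi$ in \eqref{eq:wide}, by their minima with $1$. Add either inequality to \eqref{eq:radial} and use \eqref{eq:split}. The terms $\EE\tr(GQG^\T)$ cancel. Now average over $(y,\beta)$, using $\EE\bar\chi\le\Delta_t$, the Cauchy--Schwarz inequality, and Lemma \ref{lem:info}(i).
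\end{proof}

\subsection{Upper Bound for $\Xi_2$}

\begin{lemma}\label{lem:xi2}
For $t\ge2$,
\begin{gather*}
\EE\Xi_2\lesssim p+J+\Delta_t+(H\Delta_t)^{1/2},\qquad \EE\|u\|^2\lesssim\kappa N+J+p+\Delta_t,\\
\EE\sum_ih^2\{\Ncal(X_i\beta,C_i),P_i^{(t)}\}\lesssim p+\Delta_t.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\hat\beta$ and $\Pcal$ be as in step 4 of iteration $t$. Put $\zeta=\Pcal^{1/2}(\beta-\hat\beta)$ and $\zeta_0=\Pcal^{1/2}(\beta_0-\hat\beta)$. Given $(y,G,\phi)$, the law of $\zeta$ has divergence $\chi'$ from $\Ncal(0,I_p)$. By Lemma \ref{lem:facts}(ii), its conditional mean has squared norm at most $2\chi'$, and $\EE\|\zeta\|^2\le2p+4\Delta_t$.

The function $\psi(b)=(y-Xb)^\T C^{-1}(y-Xb)+b^\T D^{-1}b$ is nonnegative and equals $\psi(\hat\beta)+\|\Pcal^{1/2}(b-\hat\beta)\|^2$. Hence $\|\zeta_0\|^2\le\psi(\beta_0)$ and $\|u\|^2\le\psi(\beta)\le\psi(\beta_0)+\|\zeta\|^2$. Moreover, $\psi(\beta_0)\le\|y-X\beta_0\|^2+J$, whose mean is at most $\kappa N+J$. This proves the second bound.

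Since $X^\T C^{-1}r=\Pcal(\hat\beta-\beta)+D^{-1}\beta$,
\[
\Xi_2/2=\|\zeta\|^2-\zeta_0^\T\zeta+(\beta_0-\beta)^\T D^{-1}\beta\le\|\zeta\|^2-\zeta_0^\T\zeta+J/4.
\]
Conditioning on $(y,G,\phi)$ gives $|\EE\zeta_0^\T\zeta|\le\{2\Delta_t(\kappa N+J)\}^{1/2}$. This proves the first bound, because $\kappa N\le H$.

By Lemma \ref{lem:facts}(iii), the sum in the third bound is at most $\|\Pcal^{1/2}(\beta-\beta^{(t)})\|^2/8$. The mean of this quantity is $(\EE\|\zeta\|^2+p)/8$.
\end{proof}

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:mgf}
Fix $(\beta,G)$, let $y\sim P_\Psi$, and put $\lambda=1/(4\kappa)$. Then $\EE\exp\{-\lambda(\Xi_1+\Xi_2)\}\le\exp(-\lambda L_\Psi/2)$.
\end{lemma}

\begin{proof}
By independence, it is enough to treat one subject. Put $A=C_i^{-1/2}V_{\Psi i}C_i^{-1/2}$ and $x=C_i^{-1/2}X_i(\beta_0-\beta)$. Then $u_i\sim\Ncal(x,A)$ and $A\preceq\kappa I$. The subject contributes
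\[
u_i^\T(A-I)u_i-\tr(A-I)+2x^\T u_i
\]
to $\Xi_1+\Xi_2$, and $h^2\{\Ncal(x,A),\Ncal(0,I)\}$ to $L_\Psi$. In an eigenbasis of $A$, the first contribution is a sum of independent terms and the second is subadditive. We may thus assume that $x$ is a scalar and $A=a\in(0,\kappa]$.

With $z\sim\Ncal(0,1)$, the first contribution is
\[
\xi=a(a-1)z^2+2a^{3/2}xz+(a+1)x^2-(a-1).
\]
Put $w=1+2\lambda a(a-1)$. Since $\lambda a\le1/4$, we have $0<w\le a+1$ and $w\le a+1-2\lambda a$. A Gaussian integral and the inequality $\log w\ge(w-1)/w$ give
\begin{align*}
-\frac1\lambda\log\EE e^{-\lambda\xi}
&=\frac{\log w}{2\lambda}-(a-1)+\frac{a+1-2\lambda a}{w}\,x^2\\
&\ge\frac{(a-1)^2(1-2\lambda a)}{w}+x^2\ \ge\ \frac{(a-1)^2}{2(a+1)}+x^2.
\end{align*}
By Lemma \ref{lem:facts}(iii), the right side is at least $h^2\{\Ncal(x,a),\Ncal(0,1)\}/2$.
\end{proof}

\begin{lemma}\label{lem:info}
Let $t\ge2$.
\begin{enumerate}[label=(\roman*)]
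\item $\EE Y\lesssim H$, and $\EE\{Y\min(1,x)\}\lesssim1+H(\log B)\EE x$ for every random variable $x\ge0$.
\item Let $\nu=\Ncal(0,H\overline vI_p)\otimes\Ncal(0,H\sigma_\gamma^2I_{k_1k_2})$. The law of $(\beta^{(t-1)},\gamma^{(t)})$ given $y$ has expected divergence $\lesssim(p+k_1k_2)\log B$ from $\nu$. The same holds for $(\beta^{(t)},\gamma^{(t)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The means $\hat\beta$ and $\hat\gamma$ minimize ridge criteria. Comparing each criterion with its value at zero gives
\begin{equation}\label{eq:ridge}
\|\hat\beta\|^2\le\overline v\|y\|^2,\qquad \|\hat\gamma\|^2\le\sigma_\gamma^2\|r\|^2.
\end{equation}

(i) Since $\Pcal^{-1}\preceq\overline vI$, we have $\|\beta^{(t-1)}\|\le\overline v^{1/2}(\|y\|+\|z\|)$ with $z\sim\Ncal(0,I_p)$. Also, $\|y\|\le\|X\beta_0\|+\kappa^{1/2}\|z'\|$ with $z'\sim\Ncal(0,I_N)$. Thus
\[
Y/H\lesssim1+(\|z\|^2+\kappa\|z'\|^2)/(p+\kappa N),
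\]
and $\EE\exp\{Y/(cH)\}\le2$ for a universal $c$. This gives $\EE Y\lesssim H$. Next, $Y\min(1,x)\le cH(\log B)x+(Y-cH\log B)_+$, and the last term has mean at most $2cH/B\le2c$.

(ii) By the chain rule and convexity, it is enough to bound the expected divergence of each Gaussian draw, given the entire past, from the matching factor of $\nu$. Each draw has covariance at most that of the factor. By \eqref{eq:ridge} and $\sigma_\gamma^2\|\check Z\|^2\le B^3\|f\|^2$, the two divergences are at most
\[
\frac p2\log\{H\overline v(\|X\|^2+1/\underline v)\}+\frac{\|y\|^2}{2H}
\quad\text{and}\quad
\frac{k_1k_2}2\log\{H(1+B^3\|f\|^2)\}+\frac{\|r\|^2}{2H}.
\]
Use $\EE\|y\|^2\le H$, $\EE\|f\|^2\le nk_2+\EE\|r\|^2$, part (i), and Jensen's inequality.
\end{proof}

\begin{lemma}[Standard facts]\label{lem:facts}
\begin{enumerate}[label=(\roman*)]
\item If $\EE_{P'}e^F\le1$ and $F$ is $P$-integrable, then $\EE_PF\le\KL(P\|P')$.
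\item If $P'$ is a standard Gaussian law on an affine subspace, then $P$ and $P'$ have a coupling with mean squared distance at most $2\KL(P\|P')$.
\item The affinity $1-h^2$ is multiplicative over products. Between $\Ncal(x,a)$ and $\Ncal(0,1)$ it equals $\{2a^{1/2}/(1+a)\}^{1/2}\exp[-x^2/\{4(1+a)\}]$. Hence
\[
h^2\{\Ncal(x,a),\Ncal(0,1)\}\le\frac{(a-1)^2}{1+a}+\frac{x^2}{4(1+a)}.
\]
In dimensions one and two, $h^2\{\Ncal(0,V),\Ncal(0,V')\}\gtrsim\min(1,\|V-V'\|_F^2)$ if $I\preceq V\preceq5I$.
\item If $V,V'\succeq I$, then $\KL\{\Ncal(0,V)\|\Ncal(0,V')\}\le\|V-V'\|_F^2/2$.
\end{enumerate}
\end{lemma}

Part (i) is the Donsker--Varadhan inequality, and part (ii) is the transport inequality of \citet{T96}. Part (iii) follows by direct integration and simultaneous diagonalization. For part (iv), the divergences in the two directions sum to $\|V^{-1/2}(V-V')V'^{-1/2}\|_F^2/2$.

\section{Proof of Corollary \ref{cor:rates}}

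By Theorem \ref{thm:main}(c), $K_0H\log B$ is polynomial in $n$.

(a) Here $\Ecal=0$, and we may assume $q\log n\le n$. Apply Theorem \ref{thm:main}(a) if $k_2<q+2$, and Theorem \ref{thm:main}(b) otherwise. In each case, the resulting term is within a constant factor of the stated minimum.

(b) For fixed $(\beta,\Gamma)$, the $n$ Hellinger losses are independent, lie in $[0,1]$, and have mean equal to the out-of-sample loss $\bar L$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\EE\exp(n\bar L/2-nL)\le1$. The law $\nu$ does not depend on the design. Lemmas \ref{lem:facts}(i) and \ref{lem:info}(ii) now give $\EE\bar L\le2\EE L+O\{(p+k_1k_2)(\log B)/n\}$ at each draw.

(c) We may assume $k_1\log n\le n$. Let the columns of $O$ be the top $\ell$ right singular vectors of $Z$, and put $Z_i^\perp=Z_i(I-OO^\T)$. On a fixed subspace of dimension at most $k_1/16$, the singular values of $S$ lie in $[1/2,2]$ with probability at least $1-2e^{-k_1/32}$ \citep[Corollary 5.35]{V12}. With probability at least $1-1/n$, this holds on the range of $O$ and on the row space of every $Z_i^\perp$.

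On that event, put $F=SO(O^\T S^\T SO)^{-1}O^\T$ and $\Psi=F\Sigma_0F^\T$. Then $\|F\|\le2$ and $O^\T S^\T F=O^\T$. Therefore
\[
Z_iS^\T F-Z_i=Z_i^\perp S^\T F-Z_i^\perp,
\]
and the operator and Frobenius norms of this matrix are at most five times those of $Z_i^\perp$. It follows that $\Psi$ is admissible for a bounded $\kappa$, and that $\|V_{\Psi i}-V_{0i}\|_F=O(\|Z_i^\perp\|_F)$. Lemma \ref{lem:facts}(iv) gives $\Ecal=O\{n^{-1}\sum_{j>\ell}s_j^2(Z)\}$. Apply Theorem \ref{thm:main}(a). \qed

\section{Lower Bounds}

\subsection{Proof of Theorem \ref{thm:lower}}

Each construction lists $n_0\le n$ design matrices and assigns each to $\lfloor n/n_0\rfloor$ subjects. The remaining subjects, fewer than half, have $Z_i=0$. We write $e_a$ for the standard basis vectors.

(a) Put $s=\min(\lfloor q/2\rfloor,n)$, $k=\min\{s,\lfloor(n/s)^{1/2}\rfloor\}$, and $\eta^2=ks/n$. Then $k\eta^2\le1$, and $\eta^2$ is of order $\min\{1,(q/n)^{1/2},q^2/n\}$. Use the $ks$ designs $(e_a+e_{k+b})^\T$ with $a\le k$ and $b\le s$.

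For $\sigma\in\{-1,1\}^{k\times s}$, let $\Sigma_\sigma=G_\sigma G_\sigma^\T$, where $G_\sigma\in\RR^{q\times k}$ stacks $I_k$, $\eta\sigma^\T$, and zero rows. Then $\|\Sigma_\sigma\|\le\tr\Sigma_\sigma\le q$. A subject of type $(a,b)$ has variance $2+k\eta^2+2\eta\sigma_{ab}\in[1,5]$.

Flipping $\sigma_{ab}$ affects only the subjects of type $(a,b)$, and there are at most $\eta^{-2}$ of them. By Lemma \ref{lem:facts}(iv), the two joint laws $P,P'$ satisfy $\KL(P\|P')\le8$. Hence $\int\min(dP,dP')\ge e^{-8}/2$ \citep[Lemma 2.6]{Ts09}. For each affected subject, the triangle inequality and Lemma \ref{lem:facts}(iii) show that the losses of any estimate under the two signs sum to at least a constant multiple of $\eta^2$. The same is then true of the two risks. Average over $\sigma$ and over the subjects.

(b) Take $\Sigma_0=I$ and the designs $(e_a,e_b)^\T$ with $a<b\le4k_2$. The matrix $\Sigma=S^\T\Gamma\Omega\Gamma^\T S$ has rank at most $k_2$. Let $\mathcal A=\{a\le4k_2:\Sigma_{aa}\ge1/2\}$. If $|\mathcal A|<2k_2$, then at least half of the pairs contain an index outside $\mathcal A$, and their losses are bounded below by Lemma \ref{lem:facts}(iii).

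Otherwise, let $(\varrho_{ab})$ be the correlation matrix of $\Sigma$ on $\mathcal A$. It has trace $|\mathcal A|$ and rank at most $k_2$, so
\[
\sum_{a\ne b}\varrho_{ab}^2\ge|\mathcal A|^2/k_2-|\mathcal A|\ge2k_2.
\]
A pair in $\mathcal A$ has loss $\gtrsim\min(1,\Sigma_{ab}^2)\ge\varrho_{ab}^2/4$. There are at most $8k_2^2$ pairs in all, so $L\gtrsim1/k_2$.

(c) By taking $c$ small, we may assume that $q$ is large. Let $\Sigma_0$ be the matrix of ones, and use the designs $(e_1,e_b)^\T$ with $2\le b\le q$. Fix $\eta\in(0,1/8)$. If $L$ is below a small multiple of $\eta$, then $|\Sigma_{1b}-1|\le1/2$ for all $b$ in a set $\mathcal B$ of size at least $(1-\eta)(q-1)$.

The vector $\Sigma e_1$ lies in the range of $S^\T$. For fixed $\mathcal B$, the restriction of this range to the coordinates in $\mathcal B$ is a uniformly random $k_1$-dimensional subspace. Projection on it would have to retain at least $3/4$ of the squared norm of the vector of ones. The retained fraction has the $\mathrm{Beta}\{k_1/2,(|\mathcal B|-k_1)/2\}$ law, whose mean is at most $1/3$. By chi-squared concentration, it exceeds $3/4$ with probability at most $2e^{-c'q}$, where $c'$ is universal. For a small universal $\eta$, there are at most $e^{c'q/2}$ sets $\mathcal B$. A union bound completes the proof. \qed

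\subsection{Proof of Theorem \ref{thm:slow}}

Write $k=k_2$, and note that $G=\Gamma$. Let $G_\pm\in\RR^{(k+1)\times k}$ have rows $e_1,\dots,e_k,\pm e_k$, and put $\Sigma_0=G_+G_+^\T$. Use the designs $z^\T=(e_a+e_b)^\T$ with $a\le b\le k+1$. Assign $z_\dagger=e_k+e_{k+1}$ to $\ell$ subjects and each other design to $w\ell$ subjects. The integer $w$ is fixed below, and $\ell\to\infty$. Since $z^\T\Sigma_0z\le4$ and $\|\Sigma_0\|=2$, we can take $\kappa=5$, and $\Ecal=0$.

\emph{A spurious basin.} Let $\Phi_z(G)=\KL\{\Ncal(0,1+z^\T\Sigma_0z)\|\Ncal(0,1+\|G^\T z\|^2)\}$. Define $\Phi_0=\sum_{z\ne z_\dagger}\Phi_z$ and $\Phi=\Phi_0+\Phi_{z_\dagger}/w$. Both are smooth and tend to infinity with $\|G\|$. The function $\Phi_0$ vanishes exactly when the first $k$ rows of $G$ are orthonormal and the last row is plus or minus row $k$. At such points, $\|G^\T z_\dagger\|$ is $2$ or $0$. Hence
\[
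c_0=\inf\{\Phi_0(G):\|G^\T z_\dagger\|=1\}>0.
\]
Choose $w$ so that $\Phi(G_-)<c_0$. By Sard's theorem, $\Phi$ has a regular value $c_1\in(\Phi(G_-),c_0)$. Put
\[
\Kcal=\{G:\Phi(G)\le c_1,\ \|G^\T z_\dagger\|\le1\}.
\]
This set is compact and contains $G_-$ in its interior. On $\Kcal$, subjects of type $z_\dagger$ have fitted variance at most $2$ and true variance $5$. Thus $L$ and $\Phi$ are bounded below on $\Kcal$ by a positive constant.

\emph{The limiting dynamics.} Let $\mathcal M(G)$ be the population EM update. It minimizes, over $G'$, the design average of $\EE(y_i-Z_iG'f_i)^2$, where $y_i\sim P_{0i}$ and $f_i$ is drawn as in step 1 at $G$. After rescaling and adding a constant, this criterion is a strictly convex quadratic that majorizes $\Phi$ and is tangent to it at $G$. Hence $\Phi\le\Phi(G)$ on the segment from $G$ to $\mathcal M(G)$, and $\Phi\{\mathcal M(G)\}<\Phi(G)$ unless $\nabla\Phi(G)=0$.

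If $G\in\Kcal$, the segment cannot meet the set $\{\|G^\T z_\dagger\|=1\}$, on which $\Phi\ge c_0$. Also $\Phi\{\mathcal M(G)\}<c_1$, because $c_1$ is regular. Since $\mathcal M$ is continuous, $\mathcal M(\Kcal)$ is a compact subset of the interior of $\Kcal$.

\emph{The sampler.} With probability at least $1-e^{-cn}$, the average of $y_i^2$ within each design type is within a prescribed small constant of its mean. Work on this event. The mean of the draw in step 2, and $n$ times its covariance, are continuous functions of $1/n$ and the within-type averages of $y_if_i$ and $f_if_i^\T$. Given $y$, these averages are Gaussian linear and quadratic forms. They are close to their population values except with probability $e^{-cn}$, uniformly in the starting point $G\in\Kcal$. Thus the new draw is close to $\mathcal M(G)$, and so lies in $\Kcal$, except with exponentially small probability.

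On the same event, $U/(w\ell)$ is uniformly close to $\Phi$ plus a constant. On a small ball about $G_+$, the function $\Phi$ is less than half of its minimum over $\Kcal$. That ball has fixed positive prior mass, so $\pi(\Kcal)\le e^{-cn}$ for large $n$, after reducing $c$. \qed

\begin{thebibliography}{99}\small
\bibitem[Andoni et al.(2016)]{ACKQWZ16} Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P., and Zhang, Q. (2016). On sketching quadratic forms. \emph{Innovations in Theoretical Computer Science}. arXiv:1511.06099.
\bibitem[Ascolani and Zanella(2024)]{AZ24} Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Ann. Statist.} 52.
\bibitem[Balasubramanian et al.(2022)]{BCESZ22} Balasubramanian, K., Chewi, S., Erdogdu, M. A., Salim, A., and Zhang, S. (2022). Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. \emph{Conference on Learning Theory}.
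\bibitem[Bandeira et al.(2023)]{BMNW23} Bandeira, A. S., Maillard, A., Nickl, R., and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. \emph{Phil. Trans. R. Soc. A} 381.
\bibitem[Belloni and Chernozhukov(2009)]{BC09} Belloni, A. and Chernozhukov, V. (2009). On the computational complexity of MCMC-based estimators in large samples. \emph{Ann. Statist.} 37.
\bibitem[Burer and Monteiro(2003)]{BM03} Burer, S. and Monteiro, R. D. C. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95.
\bibitem[Chen et al.(2026)]{CWY26} Chen, Y., Wang, Y., and Yu, G. (2026). Moment-based selection of multiresponse linear mixed-effects models. arXiv:2607.01971.
\bibitem[Chen and Dunson(2003)]{CD03} Chen, Z. and Dunson, D. B. (2003). Random effects selection in linear mixed models. \emph{Biometrics} 59.
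\bibitem[de la Cruz and Humeniy(2026)]{DH26} de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600.
\bibitem[Fan and Li(2012)]{FL12} Fan, Y. and Li, R. (2012). Variable selection in linear mixed effects models. \emph{Ann. Statist.} 40.
\bibitem[James et al.(2000)]{JHS00} James, G. M., Hastie, T. J., and Sugar, C. A. (2000). Principal component models for sparse functional data. \emph{Biometrika} 87.
\bibitem[Li et al.(2022)]{LCL22} Li, S., Cai, T. T., and Li, H. (2022). Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. \emph{J. Amer. Statist. Assoc.} 117.
\bibitem[Liu et al.(2024)]{LMRRW24} Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{Foundations of Computer Science}.
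\bibitem[Mei et al.(2017)]{MMMO17} Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. I. (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. \emph{Conference on Learning Theory}.
\bibitem[Nickl and Wang(2024)]{NW24} Nickl, R. and Wang, S. (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. \emph{J. Eur. Math. Soc.} 26.
\bibitem[Papaspiliopoulos et al.(2020)]{PRZ20} Papaspiliopoulos, O., Roberts, G. O., and Zanella, G. (2020). Scalable inference for crossed random effects models. \emph{Biometrika} 107.
\bibitem[Rom\'an and Hobert(2012)]{RH12} Rom\'an, J. C. and Hobert, J. P. (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. \emph{Ann. Statist.} 40.
\bibitem[Sarkar et al.(2025)]{SKS25} Sarkar, S., Khare, K., and Srivastava, S. (2025). Bayesian compressed mixed-effects models. arXiv:2507.16961.
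\bibitem[Schelldorfer et al.(2011)]{SBG11} Schelldorfer, J., B\"uhlmann, P., and van de Geer, S. (2011). Estimation for high-dimensional linear mixed-effects models using $\ell_1$-penalization. \emph{Scand. J. Statist.} 38.
\bibitem[Talagrand(1996)]{T96} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.
\bibitem[Tipping and Bishop(1999)]{TB99} Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. \emph{J. R. Statist. Soc. B} 61.
\bibitem[Tsybakov(2009)]{Ts09} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Vershynin(2012)]{V12} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.
\bibitem[Zhang(2006)]{Z06} Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory} 52.
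\end{thebibliography}

\end{document}
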